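# A tight worst-case K log K bound for decoupled training of input-affine networks with re-computation and bounded-gain weight prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoupled training with re-computation and weight prediction (DTRP) splits a network into $K$ modules and saves memory by rebuilding activations with the newest weights. Its published analysis treats the resulting gradient error as zero-mean noise. In this paper, the worst-case effect of that error is determined for constant learning rates and modules that are affine in their inputs. Let $L$ bound both the Gauss–Newton part and the residual part of the Hessian. The best constant in the noise-free convergence bound is shown to be of order $LK\log K$, whereas keeping the first forward pass achieves $O(LK)$. The lower bound holds on strongly convex quadratic losses, for every predictor that combines past updates linearly with total absolute weight $O(K)$ and adds a bounded correction. This includes the EMA-Adam predictor of DTRP. For quadratic networks without prediction, the worst-case critical learning rate is asymptotically $\pi^2/(4LK\ln K)$, when $L$ bounds the residual curvature between modules and the remaining curvature is $O(L)$.

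## 1 Introduction

Backpropagation (BP) leaves most of a deep network idle, because each layer must wait for its neighbours [2]. Decoupled learning removes the waiting by letting $K$ modules work on different batches. In FDG [3] and PipeDream [4], each module keeps what it used in the forward pass, so the gradient is exact but about $2K$ steps old. For uniformly delayed gradient descent, the deterministic part of the convergence bound is linear in the delay, and this is tight [5, 6]. An analysis of PipeDream's module-dependent delays is given in [7].

Keeping the forward pass takes much memory. Features replay [8], diversely stale parameters [9] and the DTRP method of Peng et al. [1] store only the module inputs and repeat the forward pass with newer weights. The result is in general not a gradient of the loss. Weight prediction [1, 10, 11] tries to reduce the mismatch by extrapolating the weights used in the first pass.

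Existing analyses do not determine what the mismatch costs. Peng et al. assume that it has mean zero, and their bound contains a constant of order $K^2$. The analysis in [9] covers general smooth modules, with learning rates of order $K^{-5/2}$. PipeMare [12] proves instability in a scalar model where the sensitivity to mismatch is a free parameter. If that parameter is comparable to the curvature, instability is obtained at rates of order $1/K$. More recently, FRESCO [13] has controlled the mismatch by projecting the updates, and [14] has computed look-ahead thresholds at interpolating minima, where the effect studied here vanishes. We know of no earlier lower bound for these methods that is superlinear in $K$ at fixed curvature.

Our starting point is that re-computation cuts part of the Hessian along its diagonal. Such a triangular truncation can enlarge a matrix norm by a factor of order $\log K$ [15, 16]. This fact was used by Oswald [17] for successive over-relaxation and by Sun and Hong [18] for cyclic coordinate descent, and these works are the closest in technique. Here it must be combined with unequal delays and with predictors that may differ between modules. For input-affine modules and constant learning rates, the contributions are as follows:

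- We prove that DTRP with a linear predictor of bounded gain converges at learning rates of order $1/(LK\log K)$, without the zero-mean assumption.
- We prove a matching lower bound for every such predictor, even with a bounded nonlinear correction and a separate learning rate for each module.
- We find the asymptotic constant $\pi^2/4$ for quadratic networks and linear predictors whose gain tends to zero.

Section 2 recalls the algorithm, and Section 3 describes its triangular structure. Section 4 states three theorems. Section 5 compares training speeds, and Section 6 concludes. The proofs are in the S1 Appendix.

## 2 Background

Module $k$ has weights $w_k$ and computes $a_k=m_k(a_{k-1},w_k)$. Write $F(w)=a_K$ and $f(w)=\mathbb E\,\ell(F(w))$. Batches are drawn independently and identically from a finite training set, and dependence on the batch is suppressed. All maps are continuously differentiable.

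Let $u$ denote the weights of the first forward pass, so that $a_k=m_k(a_{k-1},u_k)$, and let $v$ denote the weights used for re-computation. Starting from $\delta_K=\nabla\ell(a_K)$, Eqs (8)–(10) of [1] give

$$g_k(u,v)=\partial_wm_k(a_{k-1},v_k)^T\delta_k,\qquad \delta_{k-1}=\partial_am_k(a_{k-1},v_k)^T\delta_k. \tag{1}$$

Time is indexed by the batch number, as in Section 4 of [1], and the shrinking factor is absorbed into the learning rate $\eta$. The update is

$$v^{t+1}=v^t+d^t,\qquad d^t=-\eta\,g(u^t,v^t), \tag{2}$$

with $v^t=v^0$ and $d^t=0$ for $t<0$. Module $k<K$ has weight delay $\tau_k=2(K-k)-1$, so without prediction $u_k^t=v_k^{t-\tau_k}$. The last module always has $u_K^t=v_K^t$.

## 3 The structure of re-computation and weight prediction

### 3.1 Re-computation as triangular truncation

A network is *input-affine* if every $m_k(a,w)$ is affine in $a$. Linear layers, convolutions, skip connections and fixed gates all have this form. Define

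$$\Psi(u,w)=\mathbb E\big[\partial F(w)^T\nabla\ell(F(u))\big],$$

so that $\nabla f(w)=\Psi(w,w)$. In an input-affine network, $\partial_am_k$ does not depend on $a$. Hence (1) gives

$$\mathbb E\,g_k(u,v)=\Psi_k\big(u,(u_1,\dots,u_{k-1},v_k,\dots,v_K)\big). \tag{3}$$

• **Quadratic networks:** Let $G$ and $R$ be symmetric matrices with one block row per module, such that $G\succeq0$ and $H=G+R\succ0$. We realize them by an input-affine network with one training sample. The activation consists of slots $o_1,\dots,o_K$ and a scalar $o_0$, all initially zero. Module $k$ adds $w_k$ to $o_k$ and adds

$$\sum_{j<k}w_k^TR_{kj}o_j+\tfrac12w_k^TR_{kk}w_k$$

to $o_0$. With $o=(o_1,\dots,o_K)$, the loss is $\ell=o_0+\frac12o^TGo$. Then $f(w)=\frac12w^THw$ and $\Psi(u,w)=Gu+Rw$. We call this a *quadratic network*, with Gauss–Newton part $G$ and residual part $R$.

Write $R=U+D+U^T$, where $D$ is block diagonal and $U$ is strictly block upper triangular. Eq (3) becomes

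$$g(u,v)=(U+D)v+(U^T+G)u. \tag{4}$$

The two triangles of $R$ act on different versions of the weights. They can cancel in the Hessian and yet fail to cancel in (4).

• **ReLU networks:** Near a point where no pre-activation vanishes on the training set, a ReLU network is input-affine. If such a point is a nondegenerate minimum and $\ell$ is smooth and convex, then (4) is the linearization of full-batch training there.

### 3.2 Weight prediction

For $k<K$ we allow predictors of the form

$$u_k^t=v_k^{t-\tau_k}+\sum_{j\ge1}p_{k,j}\,d_k^{t-\tau_k-j}+r_k^t,\qquad \sum_{j\ge1}|p_{k,j}|\le AK. \tag{5}$$

The coefficients $p_{k,j}$ are real, and $A$ is called the *gain*. The correction $r^t$ may follow any rule, provided that $\|r^t\|\le\rho$ for some $\rho$ independent of $t$ and of the initial point. The predictor is *linear* if $r=0$.

Extrapolating a moving average of past updates over the whole delay, in the manner of [10, 11], has gain 2. With the logarithmic delay regulator of [1], the gain tends to zero as $K$ grows.

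The EMA-Adam predictor of [1] has the form (5) with $p=0$. Indeed, by the Cauchy–Schwarz inequality, each coordinate of its normalized direction is at most $[(1-\beta_2)(1-\beta_1^2/\beta_2)]^{-1/2}<73$ in absolute value, for $\beta_1=0.9$ and $\beta_2=0.999$.

### 3.3 Comparison with FDG

We model FDG, and also weight stashing, by the exact gradient $g(u,u)$ at forward weights whose delays are at most $2K$. On a quadratic network this is $Hu$, and no truncation occurs.

## 4 Convergence analysis

**Assumption 1:** The network is input-affine, and $\Delta=f(v^0)-\inf f$ is finite.

**Assumption 2:** $\Psi$ is $L$-Lipschitz in each of its two arguments.

**Assumption 3:** $\mathbb E\|g(u,v)-\mathbb Eg(u,v)\|^2\le\sigma^2$ for all $u,v$.

A quadratic network with $\|R\|,\|G\|\le L$ satisfies all three, with $\sigma=0$.

**Theorem 1:** *Under Assumptions 1 to 3, consider a linear predictor of gain $A$. Put*

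$$\Lambda=(1+\lceil\log_2K\rceil)L,\qquad N=(A+2)K,\qquad V=\max_{k<K}\Big(\tau_k+\sum_jp_{k,j}^2\Big).$$

*If $0<\eta\le1/(2\Lambda N)$, then for every $T\ge1$,*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(v^t)\|^2\le\frac{2\Delta}{\eta T}+2L\eta\sigma^2+2\eta^2\Lambda^2V\sigma^2. \tag{6}$$

With $\eta$ of order $T^{-1/2}$, the leading terms of (6) do not depend on $K$. The number of modules matters through the largest permitted learning rate. To measure this, define the *cost* of a noise-free method on a network by

$$\mathcal C=\sup_{v^0:\,\Delta>0}\ \frac1\Delta\sum_{t\ge0}\|\nabla f(v^t)\|^2.$$

This is the smallest constant for which the left side of (6) is always at most $\mathcal C\Delta/T$. At its largest learning rate, Theorem 1 gives $\mathcal C\le4\Lambda N$, which is $O(LK\log K)$ for fixed $A$.

The main result shows that this order cannot be improved. A *slab* is a set $\{v:|\langle\zeta,v\rangle|\le c\}$ with $\zeta\ne0$.

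**Theorem 2:** *For every $A\ge0$ there are constants $C_A$ and $K_A$ with the following property. Let $K\ge K_A$ and $L>0$, and let the coefficients $p$ have gain $A$. Then there is a quadratic network with $\|R\|,\|G\|\le L$ such that, for all constant module-wise learning rates $\eta_1,\dots,\eta_K>0$ and every bounded correction $r$:*

*(a) If $\min_k\eta_k\ge C_A/(LK\ln K)$, the iterates are unbounded from every initial point outside a slab. When $r=0$, the slab is a hyperplane.*

*(b) In every case, $\mathcal C\ge LK\ln K/C_A$.*

The network is chosen before the learning rates, so tuning them on it does not help. Part (a) also holds with any fixed momentum, as shown at the end of S1.4.

For predictors of small gain, the threshold can be located exactly. Let $\mathcal Q(L,B)$ be the class of quadratic networks with $\|U+U^T\|\le L$ and $\|R\|,\|G\|\le BL$. Put

$$\eta^*=\frac{\pi^2}{4LK\ln K}.$$

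**Theorem 3:** *Fix $\varepsilon\in(0,1)$. For each $K$, fix a linear predictor, with gains tending to zero as $K\to\infty$. Let all modules use the same learning rate $\eta$.*

*(a) For every fixed $B$ and all large $K$, if $0<\eta\le(1-\varepsilon)\eta^*$, then the iterates converge to the minimizer on every network in $\mathcal Q(L,B)$, from every initial point.*

*(b) There is $B=B(\varepsilon)$ such that, for all large $K$ and every $\eta\ge(1+\varepsilon)\eta^*$, some network in $\mathcal Q(L,B)$ has unbounded iterates from almost every initial point.*

## 5 Speed analysis

Table 1 combines these costs with the ideal iteration times listed in [1]. The BP and FDG costs are proved in S1.1.

**Table 1. Noise-free cost on the network of Theorem 2, with tuned constant learning rates.** $T_f$ and $T_b$ are the forward and backward times of the whole network.

| Method | Cost | Time per iteration | Product |
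|---|---|---|---|
| BP | $\le4L$ | $T_f+T_b$ | $\le4L(T_f+T_b)$ |
| FDG | $\le16LK$ | $(T_f+T_b)/K$ | $\le16L(T_f+T_b)$ |
| DTRP | $\ge LK\ln K/C_A$ | $(2T_f+T_b)/K$ | $\ge L(2T_f+T_b)\ln K/C_A$ |

By this measure, DTRP on $K$ processors is slower than BP on one processor by an unbounded factor. FDG stays within a constant of the BP guarantee.

These are worst-case statements for large $K$, on constructed networks. The constant $C_A$ comes from a compactness argument and is not explicit. The examples do not contradict the theorems of [1], whose assumptions they do not satisfy. They show what the zero-mean assumption leaves out.

## 6 Conclusion

For input-affine networks and constant learning rates, re-computation raises the worst-case cost of decoupled training from $O(LK)$ to $\Theta(LK\log K)$. Neither linear prediction of bounded gain nor EMA-Adam prediction removes the logarithm. The lower bound does not cover time-varying learning rates, gains that grow with $K$, or corrections applied to the backward weights.

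## Supporting information: S1 Appendix

Set $e_{k,j}=1$ for $1\le j\le\tau_k$ and $e_{k,\tau_k+j}=-p_{k,j}$, with $e_{K,j}=0$. Then (5) reads

$$v_k^t-u_k^t=\sum_{j\ge1}e_{k,j}d_k^{t-j}-r_k^t,\qquad \sum_j|e_{k,j}|\le N,\qquad \sum_je_{k,j}^2\le V. \tag{7}$$

### S1.1 Proof of Theorem 1

**Lemma 1:** *Under Assumptions 1 and 2, $\|\mathbb Eg(u,v)-\nabla f(v)\|\le\Lambda\|u-v\|$.*

*Proof.* We use the dyadic decomposition from the classical Rademacher–Menshov inequality. Let $w^j=(u_1,\dots,u_j,v_{j+1},\dots,v_K)$. For an interval $I=\{l+1,\dots,j\}$, put $\Theta_I=\Psi(u,w^j)-\Psi(u,w^l)$. Then

$$\|\Theta_I\|^2\le L^2\sum_{k\in I}\|u_k-v_k\|^2.$$

The binary expansion of $k-1$ splits $\{1,\dots,k-1\}$ into dyadic intervals, at most one of each length $2^m$ with $0\le m<\lceil\log_2K\rceil$. By (3), block $k$ of $\mathbb Eg(u,v)-\Psi(u,v)$ is the sum of the $k$th blocks of the corresponding vectors $\Theta_I$.

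Collect the terms of one length into a vector. Different $k$ use different blocks, and dyadic intervals of one length are disjoint. The squared norm of this vector is therefore at most $\sum_I\|\Theta_I\|^2\le L^2\|u-v\|^2$. Sum the norms over all lengths and add $\|\Psi(u,v)-\Psi(v,v)\|\le L\|u-v\|$. ∎

The weights $u^t,v^t$ depend only on batches before $t$. Write $g(u^t,v^t)=\bar g^t+\nu^t$, where $\bar g^t$ is the conditional mean. The gradient of $f$ is $2L$-Lipschitz, so

$$\mathbb E_tf(v^{t+1})\le f(v^t)-\eta\langle\nabla f(v^t),\bar g^t\rangle+L\eta^2(\|\bar g^t\|^2+\sigma^2).$$

Apply $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ and Lemma 1. Summing over $t<T$ gives

$$\sum\mathbb E\|\nabla f(v^t)\|^2\le\frac{2\Delta}\eta+2L\eta\sigma^2T-(1-2L\eta)\sum\mathbb E\|\bar g^t\|^2+\Lambda^2\sum\mathbb E\|v^t-u^t\|^2.$$

By (7), Young's convolution inequality and the orthogonality of the martingale differences $\nu^t$,

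$$\sum\mathbb E\|v^t-u^t\|^2\le2\eta^2N^2\sum\mathbb E\|\bar g^t\|^2+2\eta^2V\sigma^2T.$$

The condition on $\eta$ gives $2L\eta+2\eta^2\Lambda^2N^2\le1$, and (6) follows. ∎

For FDG, the same proof applies with $\Lambda=2L$ and $N=2K$. Taking $\eta=1/(8LK)$ gives $\mathcal C\le16LK$. For BP we have $u=v$, and $\eta=1/(2L)$ gives $\mathcal C\le4L$.

### S1.2 The characteristic matrix

Consider a quadratic network, and regard $\eta$ as the diagonal matrix of learning rates. For $|z|\ge1$, define

$$E_k(z)=\sum_je_{k,j}z^{-j},\qquad Q_k(z)=1-(z-1)E_k(z).$$

Let $E$ and $Q$ be the diagonal matrices that act by these scalars on module $k$. With $Z=U^T+G$, put

$$M(z)=(z-1)\big(I-\eta ZE(z)\big)+\eta H=(z-1)I+\eta\big(U+D+ZQ(z)\big). \tag{8}$$

Write $\hat d(z)=\sum_{t\ge0}d^tz^{-t}$, and likewise for other sequences. We have $g=Hv-Z(v-u)$ and $(z-1)\hat v=zv^0+\hat d$. Wherever the series converge absolutely, (2) and (7) therefore give

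$$M(z)\hat d(z)=-z\eta Hv^0-(z-1)\eta Z\hat r(z). \tag{9}$$

**Lemma 2:** *If $M(z)$ is singular for some $|z|>1$, the iterates are unbounded from every initial point outside a slab. If $r=0$, the slab is a hyperplane.*

*Proof.* Take $\zeta\ne0$ with $\zeta^*M(z)=0$. If the iterates are bounded, then (9) holds at $z$. Since $\|\hat r(z)\|\le\rho|z|/(|z|-1)$, the quantity $|\zeta^*\eta Hv^0|$ is at most a constant times $\rho$. The row vector $\zeta^*\eta H$ is nonzero, so its real or imaginary part defines the required slab. ∎

### S1.3 An unstable network

We use only the modules $k\le K/\ln K$, for which $\tau_k/(2K)\to1$ uniformly. Substitute $z=e^{s/(2K)}$ and put $h_k(s)=E_k(z)/(2K)$ for $\operatorname{Re}s>0$. The next lemma shows that every predictor is vulnerable to a rotation of speed $O(1/K)$.

**Lemma 3:** *For every $A$ there is $\theta\in(0,1)$ such that the following holds for all large $K$, all coefficients of gain $A$ and all $k\le K/\ln K$. There are a real $y_k$ with $\theta\le|y_k|\le1/\theta$ and a closed disc in*

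$$\Omega=\{s:\operatorname{Re}s\ge\theta,\ |s|\le1/\theta\}$$

*such that $1+iy_kh_k$ has a zero in the disc and modulus at least $\theta$ on its boundary. If the gains tend to zero, one may also require $|y_k|\le(1+\varepsilon/2)\pi/2$, with $\theta$ depending only on $\varepsilon$.*

*Proof.* Suppose that the first claim has a sequence of counterexamples with $\theta\to0$ and $K\to\infty$. Since $|h_k|\le1+A/2$, Montel's theorem gives a subsequence converging locally uniformly to a bounded holomorphic function $h$. The first $\tau_k$ terms of $h_k$ form a Riemann sum, so

$$\Big|h(s)-\frac{1-e^{-s}}s\Big|\le\frac A2e^{-\operatorname{Re}s}. \tag{10}$$

In particular $sh(s)\to1$ as $s\to+\infty$, and $h$ is not constant.

We claim that $h$ takes a nonzero purely imaginary value. The argument is a form of the boundary rigidity of Burns and Krantz [19]. If the claim fails, the open connected image of $h$ misses the whole imaginary axis, so $\operatorname{Re}h>0$.

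The Julia–Wolff lemma [20] states that a holomorphic self-map $\phi$ of the right half-plane with $\phi(s)/s\to1$ as $s\to+\infty$ satisfies $\operatorname{Re}\phi(s)\ge\operatorname{Re}s$. Hence $\psi=1/h-s$ has nonnegative real part. Harnack's inequality gives $\operatorname{Re}\psi(s)\ge\operatorname{Re}\psi(1)/s$ for real $s\ge1$, while (10) gives $\psi(s)=O(s^2e^{-s})$. Thus $\operatorname{Re}\psi(1)=0$, so $\psi$ is constant and therefore zero. But $h=1/s$ is unbounded, which proves the claim.

Now choose $s_0$ and a real $y\ne0$ with $h(s_0)=i/y$. The zero $s_0$ of $1+iyh$ is isolated. By Rouché's theorem, this $y$ and a small disc around $s_0$ work for all late terms of the subsequence, with a fixed $\theta$. This is a contradiction.

If the gains tend to zero, then $h_k\to h=(1-e^{-s})/s$ locally uniformly, and uniformly in $k$. Here $\operatorname{Re}h(ib)=\sin b/b$ changes sign at $b=\pi$, and $|h(i\pi)|=2/\pi$. By the intermediate value theorem, there are points $s_0$ arbitrarily near $i\pi$ with $\operatorname{Re}s_0>0$ and $\operatorname{Re}h(s_0)=0$. The corresponding $|y|$ is arbitrarily near $\pi/2$, and Rouché's theorem applies as before. ∎

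We now produce this rotation using curvature of order only $1/(K\ln K)$.

**Lemma 4:** *Let $n=\lceil K/\ln^8K\rceil$. There is $B$, depending only on $A$ and $\theta$, such that for all large $K$ there is a quadratic network with*

$$\|U+U^T\|\le|\alpha|,\qquad\|R\|,\|G\|\le B|\alpha|,\qquad\alpha=\frac{\pi y}{2K\ln n},$$

*for which $M(z)$ with $\eta=I$ is singular at some $|z|>1$. Here $y$ is one of the numbers $y_k$ of Lemma 3.*

*Proof.* A constant $\Gamma$ will be fixed in Step 4. The constants in $O(\cdot)$ depend only on $A$ and $\theta$, and not on $\Gamma$. How large $K$ must be may depend on $\Gamma$.

*Step 1: a root for each module.* Put $\kappa_k=y_k/(2K)$, $\gamma=\Gamma\pi/\ln n$ and $c_k=\gamma|\kappa_k|$. On $\{\operatorname{Re}s>0,\ |s|\le2/\theta\}$ we have $z-1=O(1/K)$ and hence $Q_k=O(1)$. By Cauchy's estimate, $Q_k$ is $O(1)$-Lipschitz in $s$ on $\Omega$. Consider the equation

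$$(z-1)+i\kappa_k(1-Q_k)+c_k(1+Q_k)=0. \tag{11}$$

On $\Omega$ we have $|z-1|\ge\theta/(2K)$. Dividing (11) by $z-1$ therefore gives $1+iy_kh_k(s)+O(\gamma)=0$. Since $\gamma\to0$, Lemma 3 and Rouché's theorem provide a root $s_k\in\Omega$. At that root, $Q_k$ equals $q(s_k,y_k)$, where

$$q(s,y)=\frac{2K(e^{s/(2K)}-1)+iy+\gamma|y|}{iy-\gamma|y|}=1+\frac s{iy}+o(1).$$

For $s\in\Omega$ and $\theta\le|y|\le1/\theta$, it follows that $|\operatorname{Im}q|\ge\theta^2/2$. On the same set, $q$ is $O(1)$-Lipschitz for each sign of $y$.

*Step 2: many similar modules.* Cover the possible pairs $(s_k,y_k)$ by $O(\ln^6K)$ cubes of side $\ln^{-2}K$. There are $\lfloor K/\ln K\rfloor$ modules, so some cube contains the pairs of $n$ of them. Only these $n$ modules receive weights, and we number them $1,\dots,n$ in order.

Let $s,z,y,\kappa,c,q$ be the values belonging to the first of them. Then $|z|>1$, $\kappa=\alpha\ln n/\pi$ and $c=\Gamma|\alpha|$. The two Lipschitz bounds give

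$$\|Q(z)-qI\|=O(\ln^{-2}K). \tag{12}$$

*Step 3: an approximate null vector.* For now, give each selected module one complex weight, and read transposes as adjoints. Set

$$U_{jl}=\frac{i\alpha}{\pi(l-j)}\qquad(l>j).$$

Hilbert's inequality [21] states that the matrix with zero diagonal and off-diagonal entries $1/(l-j)$ has norm at most $\pi$. Hence $\|U+U^*\|\le|\alpha|$. Summing over diagonals gives $\|U\|=O(|\alpha|\ln K)$.

Let $x=n^{-1/2}(1,\dots,1)^T$. Row $j$ of $U$ sums to $(i\alpha/\pi)(\ln(n-j+1)+O(1))$, and row $j$ of $U^*$ sums to $-(i\alpha/\pi)(\ln j+O(1))$. Since $n^{-1}\sum_{j\le n}\ln^2(j/n)\le2$,

$$\|Ux-i\kappa x\|+\|U^*x+i\kappa x\|=O(|\alpha|). \tag{13}$$

Put $\tilde x=Q(z)x$ and $b=(z-1)x+(U+cI)x+(U^*+cI)\tilde x$. By (11),

$$b=(Ux-i\kappa x)+q(U^*x+i\kappa x)+(U^*+cI)(Q(z)-qI)x.$$

Thus $\|b\|=O(|\alpha|)$ by (12) and (13).

*Step 4: an exact null vector.* We remove $b$ by a Hermitian perturbation, as in symmetric backward error analysis [22]. We have $\|\tilde x\|=O(1)$. By (12),

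$$\|\tilde x\|\ge|\operatorname{Im}\tilde x^*x|\ge\theta^2/3.$$

Define

$$c'=-\frac{\operatorname{Im}\tilde x^*b}{\operatorname{Im}\tilde x^*x},\qquad b'=-(b+c'x),\qquad G_1=\frac{b'\tilde x^*+\tilde xb'^*}{\|\tilde x\|^2}-\frac{\tilde x^*b'}{\|\tilde x\|^4}\tilde x\tilde x^*.$$

The number $\tilde x^*b'$ is real, so $G_1$ is Hermitian and $G_1\tilde x=b'$. Both $|c'|$ and $\|G_1\|$ are $O(|\alpha|)$. Fix $\Gamma$ so that they are at most $(\Gamma-2)|\alpha|$, and set

$$D=(c+c')I,\qquad G=cI+G_1.$$

Then $G\succeq0$, $R=U+D+U^*\succeq|\alpha|I$ and $\|R\|,\|G\|\le2\Gamma|\alpha|$. By (8), $M(z)x=b+c'x+b'=0$.

Finally, replace every complex entry $\mu+i\nu$ of $U,D,G$ by the real block $\begin{pmatrix}\mu&-\nu\\ \nu&\mu\end{pmatrix}$. This preserves norms and positivity and turns adjoints into transposes. The resulting real network has two weights in each selected module, and $x\otimes(1,-i)^T$ is a null vector of its matrix $M(z)$. ∎

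### S1.4 Proof of Theorem 2

Put $C_A=B\pi/\theta$ and $\eta_0=C_A/(LK\ln K)$. For large $K$, the network of Lemma 4 satisfies $B|\alpha|\le L\eta_0$.

Given learning rates in the cube $[\eta_0,2/L]^K$, replace its matrices by $\eta^{-1/2}R\eta^{-1/2}$ and $\eta^{-1/2}G\eta^{-1/2}$. Their norms are at most $L$. At these learning rates, the new characteristic matrix is $\eta^{1/2}M(z)\eta^{-1/2}$, which is singular at the same $z$.

Its determinant is holomorphic on $|z|>1$. It is not identically zero, because $M(z)/z\to I$ at infinity. By Rouché's theorem, the rescaled network keeps a root in $|z|>1$ for all nearby learning rates. Finitely many such neighbourhoods cover the cube.

Take the direct sum of the corresponding networks. Then give every module one more scalar weight, with $R=L$ and $G=0$ on that coordinate. The result is a quadratic network with $\|R\|,\|G\|\le L$.

The extra weight of module $k$ is multiplied by $1-\eta_kL$ at each step, whatever the predictor does. It supplies a root in $|z|>1$ whenever $\eta_k>2/L$. Hence such a root exists whenever $\min_k\eta_k\ge\eta_0$. Lemma 2 proves (a), and $\mathcal C=\infty$ in this case because $H\succ0$.

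If some $\eta_k<\eta_0$, start with the extra weight of module $k$ equal to 1 and all other weights zero. Then $\Delta=L/2$ and

$$\sum_t\|\nabla f(v^t)\|^2\ge L^2\sum_t(1-\eta_kL)^{2t}\ge\frac L{2\eta_k}>\frac\Delta{\eta_0}.$$

This proves (b). ∎

• **Momentum:** Let $d^t=\beta d^{t-1}-\eta g$ with a fixed $\beta\in[0,1)$. The identity matrix in (8) becomes $(1-\beta/z)I$, and (9) still holds. Use the learning rate $1-\beta$ in Lemma 4 and divide $M$ by $1-\beta$. The vector $b$ gains the term $\beta(z-1)^2x/((1-\beta)z)$. Its norm is at most a constant times $K^{-2}$, hence at most $|\alpha|$ for large $K$, so Step 4 absorbs it. The extra scalar weights have a root below $-1$ when $\eta_k>2(1+\beta)/L$. Covering the cube $[\eta_0,2(1+\beta)/L]^K$ as above proves (a), with $K_A$ now also depending on $\beta$.

### S1.5 Proof of Theorem 3

For (b), apply Lemma 4 with $A=1$ and the last assertion of Lemma 3. Since $\ln n/\ln K\to1$, we have $|\alpha|\le(1+\varepsilon)L\eta^*\le L\eta$ for large $K$. Divide $R$ and $G$ by $\eta$ and apply Lemma 2.

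For (a), normalize $L=1$. Put $R_0=U+U^T$ and $S=(U-U^T)/(2i)$. Let $X$ and $P_\varphi$ act on module $k$ by $1-k/K$ and $e^{ik\varphi}$, respectively.

*Two norm bounds.* The first is the classical truncation estimate [15, 16]. For $0<\varphi\le\pi$,

$$\chi(\varphi):=\sum_{m=1}^K\sin m\varphi=\tfrac12\cot(\varphi/2)(1-\cos K\varphi)+\tfrac12\sin K\varphi.$$

Comparing blocks shows that $S=-\frac1{2\pi}\int_{-\pi}^{\pi}\chi(\varphi)P_\varphi^*R_0P_\varphi\,d\varphi$. Therefore

$$\|S\|\le\frac1\pi\int_0^\pi\frac{1-\cos K\varphi}\varphi\,d\varphi+\frac12=\frac{\ln K}\pi+O(1).$$

Next, block $(j,k)$ of $2i[X,S]$ is $|j-k|(R_0)_{jk}/K$. Thus $2i[X,S]$ is $R_0$ minus the average of $P_\varphi^*R_0P_\varphi$ against the Fejér kernel, and $\|[X,S]\|\le1$.

For large $K$, the Hermitian matrix $Y=2K\eta S$ consequently satisfies

$$\|Y\|\le y_0:=(1-\varepsilon/2)\pi/2,\qquad\|[X,Y]\|\le2K\eta\to0.$$

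Since $Z=-iS+\frac12R_0+G$ and $\|E(z)\|=O(K)$, Eq (8) becomes

$$M(z)=(z-1)W+\eta H,\qquad W=I+iY\frac{E(z)}{2K}+o(1), \tag{14}$$

uniformly for $|z|\ge1$.

*No roots in $|z|\ge1$.* Suppose that, along a sequence of networks and learning rates with $K\to\infty$, we have $M(z)x=0$ with $\|x\|=1$ and $|z|\ge1$. Then $z\ne1$, because $H\succ0$. Put $s_K=2K(z-1)$, so that

$$Wx=-(2K\eta/s_K)Hx.$$

Pass to a subsequence on which $s_K\to s\in\mathbb C\cup\{\infty\}$. If $s$ is finite, then $\operatorname{Re}s\ge0$. In that case, since the gains tend to zero, Riemann sums give

$$\Big\|\frac{E(z)}{2K}-\phi_s(X)\Big\|\to0,\qquad\phi_s(\xi)=\int_0^\xi e^{-st}\,dt.$$

*Case $s=\infty$.* Here $\|E(z)\|/(2K)\le2/|s_K|+o(1)\to0$. So $\|W-I\|\to0$ while $Wx\to0$, which is impossible.

*Case $s$ finite and nonzero.* Here $(I+iY\phi_s(X))x\to0$. We first check that $1+iy\phi_s(\xi)$ has no zero on $[0,1]\times[-y_0,y_0]$. A zero would require $\xi>0$, $\operatorname{Re}\phi_s(\xi)=0$ and $|\phi_s(\xi)|>2/\pi$. Write $s=a+ib$. If $|b|\xi\ge\pi$, then $|\phi_s(\xi)|\le2/|s|\le2/\pi$. If $|b|\xi<\pi$, integration by parts gives

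$$\operatorname{Re}\phi_s(\xi)=e^{-a\xi}\frac{\sin b\xi}b+a\int_0^\xi e^{-at}\frac{\sin bt}b\,dt>0,$$

where $\sin(bt)/b$ means $t$ if $b=0$. So there is no zero.

Consider the $C^*$-algebra of bounded sequences of matrices modulo sequences tending to zero in norm. There, $X$ and $Y$ define commuting self-adjoint elements with joint spectrum in $[0,1]\times[-y_0,y_0]$. By the continuous functional calculus, $I+iY\phi_s(X)$ is invertible in this algebra. Its smallest singular value is therefore bounded away from zero for large $K$, a contradiction.

*Case $s=0$.* Let $\omega=x^*Wx=1+ix^*YXx+o(1)$. Since $\|[X,Y]\|\to0$, we have $\operatorname{Re}\omega\to1$. Also $\lambda=\eta x^*Hx$ is positive and tends to zero. By (14), $z=1-\lambda/\omega$. Hence, for large $K$,

$$|z|^2=1-\frac{\lambda(2\operatorname{Re}\omega-\lambda)}{|\omega|^2}<1,$$

again a contradiction.

*Convergence.* For large $K$, the matrix $M(z)$ is thus invertible on $|z|\ge1$. It is continuous there and $M(z)/z\to I$ at infinity, so $zM(z)^{-1}$ is bounded and holomorphic on $|z|>1$.

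The iterates grow at most exponentially, so (9) holds for large $|z|$. It shows that $\hat d$ extends to a bounded holomorphic function on $|z|>1$. Parseval's identity gives $\sum_t\|d^t\|^2<\infty$, and (7) then gives $v^t-u^t\to0$. Finally,

$$Hv^t=-d^t/\eta+Z(v^t-u^t)\to0,$$

so $v^t\to0$. ∎
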